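# Optimal Linear Row-Wise Prefetching in Shared Cache Networks with Equal or Disjoint Multiple Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a server with $N$ files and $M$ shared caches, each serving a user-group that requests $L$ files, where $K=N/L$ is an integer and $2\le K\le M$. Uncoded prefetching can treat the requests of a group as one large file. Coded prefetching, however, mixes the files before learning which of them will be requested together, and we ask what this costs. When any two request sets are equal or disjoint, it costs nothing within the class of linear row-wise prefetchings, in which each cache linearly encodes its own slice of every file. We construct one tensor-product code that, for every partition of the library into blocks of $L$ files, is equivalent to the XOR prefetching of Gómez-Vilardebó applied to those blocks. It achieves the rate $N-\frac{N(K+1)}{M(\alpha+1)}$ at cache size $\frac{N}{M\alpha}$, $\alpha=1,\dots,K$. A converse that allows arbitrary delivery shows that these points determine the exact trade-off of the class. For cache sizes of at least $\frac{N}{2M}$, the converse also covers nonlinear row-wise prefetching. For $L\ge2$ and $2\le\alpha\le K$, XORing fragments of individual files is strictly worse under every delivery. Finally, when $N=ML$, the same code serves arbitrarily overlapping requests at an additional rate of at most $2L/M$.

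## I. Introduction

In coded caching [1], a server fills the caches in a *prefetching phase*, before the requests are known, and answers all requests by one broadcast in a *delivery phase*. When the caches are small, storing combinations of different files can give a lower delivery rate than storing plain fragments. When several users share a cache, the cache has to serve several requests at once. This paper is about the interaction of these two features.

For one request per cache and $M\ge N$ caches, [3] gave an optimal coded prefetching at cache size $C=\frac1M$. Then [4] obtained the rate $N-\frac{N(N+1)}{M(\alpha+1)}$ at $C=\frac{N}{M\alpha}$ by XORing fragments of $\alpha$ files. Both prefetchings are *row-wise*: different caches encode disjoint slices of the files. Tuninetti [5] proved that [4] is optimal among row-wise schemes for $C\le\frac{N}{M(N-1)}$, for $C=\frac NM$, and for $N=M=3$, and left the other cases open. Schemes that are not row-wise can do better for some parameters [6], [7].

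For multiple requests, uncoded prefetching was studied in [8]–[10], and coded prefetching that exploits unequal group sizes in [11]. Xu, Gong and Wang [12] kept the XOR prefetching of [4] and designed a delivery scheme for arbitrary multiple requests.

With uncoded prefetching, the $L$ files requested by a group can be merged into one large file at delivery time [2]. This fails for the XOR prefetching. Some of its packets mix two files that one group later requests together, whereas the prefetching of [4] for the merged files would never mix them. We therefore ask: *can a coded prefetching chosen before the grouping is known perform as well as one designed for that grouping?* We have not found this question in the literature.

Let $K=N/L$ be an integer with $2\le K\le M$. Our results are as follows.

- We construct a row-wise prefetching that coincides, up to changes of coordinates, with the prefetching of [4] for *every* partition of the library into blocks of $L$ files (Lemma 1). For equal or disjoint request sets, it attains the rates of [4] for the merged files (Theorem 1).
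- For such requests, these rates are optimal among linear row-wise prefetchings with arbitrary delivery, for all $0\le C\le\frac NM$. Linearity is not needed when $C\ge\frac N{2M}$ or $C\le\frac{N}{M(K-1)}$ (Theorem 2).
- For $N=ML$, the worst rate of the construction over all requests of at most $L$ files per group is within $2L/M$ of the optimum of the linear row-wise class (Theorem 3).
- For $L\ge2$ and $2\le\alpha\le K$, no delivery scheme attains the rates of Theorem 1 with the prefetching used in [12] (Corollary 1).

The construction is the main contribution. Its delivery adapts the parity checks of [4]. Reed–Solomon codes are used in [5] across the slices of a file to handle an unknown set of active users. Here their tensor product is used across files to handle an unknown grouping. The linear converse adds a virtual cache and applies an inequality of Tian [13] for regenerating codes, whose linear predecessors appear in [14], [15].

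Section II sets up the model, Section III presents the scheme, and Section IV proves the results. Section V gives numerical values, and Section VI concludes.

## II. Background

### A. System Description

The network is specified as follows.

- The server holds independent files $S_1,\dots,S_N$, each uniform on $\mathbb F_q^F$. We write $\mathcal N=\{1,\dots,N\}$. Cache sizes, rates and entropies are measured in files.
- User-group $m\in\{1,\dots,M\}$ has a cache $Z_m$ of size $C$ and requests a nonempty set $\mathcal D_m\subseteq\mathcal N$ of at most $L$ files. The set of groups requesting $S_n$ is $\mathcal M(n)$, and $\mathcal N_{\rm R}=\bigcup_m\mathcal D_m$.
- The server broadcasts a message $X$ of size $R$. Each group $m$, knowing the request pattern, must recover its files from $(X,Z_m)$ without error.
- Throughout, $K=N/L$ is an integer, $2\le K\le M$, and $0\le C\le N/M$.

A prefetching is *row-wise* if every file is cut into $M$ equal slices and $Z_m$ is a function $\phi_m$ of the $m$-th slices. It is *linear* if every $\phi_m$ is $\mathbb F_q$-linear. The broadcast and the decoders are never required to be linear.

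A request pattern is *aligned* if every $\mathcal D_m$ has $L$ elements and any two of these sets are equal or disjoint. For $N=ML$, this includes every pattern in which the $ML$ requests are distinct. Which files go together is not known at prefetching time.

Let $R_{\rm row}(C)$ be the infimum, over $q$, $F$ and all schemes with row-wise prefetching, of the largest rate over aligned patterns. Define $R_{\rm lin}(C)$ in the same way for linear row-wise prefetching.

### B. XOR Prefetching Scheme

The prefetching of [4], [12] has a parameter $1\le\alpha\le N$. It cuts each slice into $\binom{N-1}{\alpha-1}$ fragments. For each set of $\alpha$ files, a cache stores one packet, which is the sum of one fragment of each of these files. No fragment is used twice, and $C=\frac N{M\alpha}$.

If the partition into $K$ blocks of $L$ files were known in advance, one could apply [4] to the blocks and obtain the points

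$$
C_\alpha=\frac{N}{M\alpha},\qquad R_\alpha=N-\frac{N(K+1)}{M(\alpha+1)},\qquad \alpha=1,\dots,K. \tag{1}
$$

We denote by $R^\circ(C)$ the piecewise linear function through $(0,N)$ and these points.

## III. Proposed Prefetching and Delivery Scheme

Fix $1\le\alpha\le K$, a field with $q\ge N$, and distinct elements $\xi_1,\dots,\xi_N\in\mathbb F_q$.

### A. Tensor-Product Prefetching

An example shows the idea.

**Example 1.** Let $(N,M,L,\alpha)=(8,4,2,2)$. Put $u_n=(1,\xi_n,\dots,\xi_n^7)^T$ and $v_n=(1,\xi_n,\dots,\xi_n^5)^T$. A slice of $S_n$ has 12 symbols. They form a vector $a_n\in\mathbb F_q^6$ and a vector $b_n\in\mathbb F_q^8$ whose first two entries are zero. The cache stores the $8\times6$ matrix

$$
\sum_{n=1}^8\left(u_na_n^T+b_nv_n^T\right).
$$

Now split the files into four pairs in any way. The 48 matrices $u_nv_{n'}^T$, with $n$ and $n'$ in different pairs, form a basis. The 24 symbols of a pair map bijectively onto the span of the 24 basis matrices that involve this pair. In this basis, each cached symbol is therefore the sum of one symbol from each of two pairs.

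For the general construction, define for $i=1,\dots,\alpha$

$$
E_i=\mathbb F_q^{\,N-(i-1)L},\qquad v_{i,n}=\big(1,\xi_n,\dots,\xi_n^{N-(i-1)L-1}\big)^T\in E_i .
$$

Any $\dim E_i$ of the vectors $v_{i,n}$ form a basis of $E_i$. Let $E_i^0\subseteq E_i$ consist of the vectors whose first $L$ entries are zero, so that $\dim E_i^0=N-iL$. Cache $m$ is filled in two steps.

- *Step 1:* Cut the $m$-th slice of $S_n$ into $\alpha$ fragments of $\prod_{j=1}^{\alpha-1}(N-jL)$ symbols each. Regard the $i$-th fragment as an element of
$$E_1^0\otimes\cdots\otimes E_{i-1}^0\otimes E_{i+1}\otimes\cdots\otimes E_\alpha ,$$
which has exactly this dimension.
- *Step 2:* Insert $v_{i,n}$ into this fragment as the $i$-th tensor factor. Store the sum of the resulting elements of $E=E_1\otimes\cdots\otimes E_\alpha$ over all $n$ and $i$.

A slice has $\alpha!L^{\alpha-1}\binom{K-1}{\alpha-1}$ symbols, and $\dim E=\alpha!L^\alpha\binom K\alpha$. Hence the cache size is $C_\alpha$.

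We need two properties of this code. First, take any set $\mathcal B$ of $L$ files, and let $E_i(\mathcal B)$ be the span of the $v_{i,n}$ with $n\in\mathcal B$. An $L\times L$ Vandermonde matrix is invertible, so $E_i=E_i(\mathcal B)\oplus E_i^0$. Expanding one factor at a time gives

$$
E=\bigoplus_{i=1}^{\alpha}\Big(E_1^0\otimes\cdots\otimes E_{i-1}^0\otimes E_i(\mathcal B)\otimes E_{i+1}\otimes\cdots\otimes E_\alpha\Big)\ \oplus\ \Big(E_1^0\otimes\cdots\otimes E_\alpha^0\Big). \tag{2}
$$

The sum of the first $\alpha$ summands is exactly the set of cache contents that the files in $\mathcal B$ can produce. The quotient map $E\to\bigotimes_i E_i/E_i(\mathcal B)$ vanishes on these summands and is bijective on the last one. Their sum is therefore its kernel, which contains every product tensor having a factor in some $E_i(\mathcal B)$.

Second, take any partition of $\mathcal N$ into $K$ blocks of size $L$. If $n_1,\dots,n_{i-1}$ lie in different blocks, then exactly $N-(i-1)L$ files lie in the other blocks, and their vectors $v_{i,n}$ form a basis of $E_i$. Induction on $i$ then gives a basis of $E_1\otimes\cdots\otimes E_i$ indexed by the sequences of $i$ files from different blocks. We have proved the following.

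**Lemma 1.** *Write $e(n_1,\dots,n_\alpha)=v_{1,n_1}\otimes\cdots\otimes v_{\alpha,n_\alpha}$.*

*(a) If $|\mathcal B|=L$ and some $n_i$ lies in $\mathcal B$, then $e(n_1,\dots,n_\alpha)$ is a cache content that the files in $\mathcal B$ alone can produce.*

*(b) For every partition into blocks of size $L$, the tensors $e(n_1,\dots,n_\alpha)$ with $n_1,\dots,n_\alpha$ in different blocks form a basis of $E$.*

A block is involved in $\alpha!L^\alpha\binom{K-1}{\alpha-1}$ basis tensors, and this is also the number of symbols in its $L$ slices. By (a), these symbols map bijectively onto the span of those tensors. Thus, for every partition, the cache is the XOR prefetching of the $K$ blocks, up to a change of basis in the cache and within each block.

From now on we run $L$ copies of the code in parallel, so that

$$
F=M\,\alpha!\,L^\alpha\binom{K-1}{\alpha-1}. \tag{3}
$$

### B. Blocks and Cached Packets

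Once the requests are known, the server chooses blocks $\mathcal B_1,\dots,\mathcal B_K$. We treat two cases.

- *Aligned patterns.* The distinct request sets are blocks, and the unrequested files are split into further blocks.
- *Arbitrary patterns with $M=K$.* Each requested file is put into $\mathcal B_m$ for one group $m$ that requests it. The blocks are then filled up to size $L$ with unrequested files.

Call a set of files a *transversal* if it has at most one file in each block. For a transversal $\mathcal A$ of size $\alpha$, *packet* $\mathcal A$ of a cache consists of its coordinates at the $\alpha!$ orderings of $\mathcal A$ in the basis of Lemma 1(b). The $L$ parallel copies give $L$ *pieces* of this packet, each of $\alpha!$ symbols. In cache $m$ we label distinct pieces by the files of $\mathcal D_m$.

For a set $\mathcal J$ of groups, let

$$\mathcal F(\mathcal J)=\{n:\mathcal M(n)\subseteq\mathcal J\}$$

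be the set of files that no group outside $\mathcal J$ requests. We will use $\mathcal J=\mathcal M(n)$ for requested files $n$, and $\mathcal J=\{m\}$ when some file is unrequested.

All these sets satisfy $|\mathcal F(\mathcal J)|\ge L$. For aligned patterns, $\mathcal F(\mathcal J)$ contains a whole block. For $M=K$, the groups outside $\mathcal J$ request at most $(M-1)L=N-L$ files.

Suppose that $\mathcal A$ meets $\mathcal F(\mathcal J)$, and apply Lemma 1(a) to an $L$-subset of $\mathcal F(\mathcal J)$ that meets $\mathcal A$. It follows that any value of packet $\mathcal A$ of cache $m$, with zeros in all other packets and caches, is produced by a library supported on the $m$-th slices of $\mathcal F(\mathcal J)$. We choose this library to depend linearly on the value, and we call this operation *writing the value through $\mathcal J$*.

### C. Three Types of Signals

We describe the broadcast by its kernel, that is, by the part of the library that the server need not send. The kernel is parametrized by *signals* in $\mathbb F_q^{\alpha!}$. Each signal has an *audience*, the set of groups that will read it from their caches.

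**Example 2.** In Example 1, let group $m$ request $\{2m-1,2m\}$. A cache has 24 packets of two pieces each. In cache 1, packet $\{1,3\}$ can be written using files 1 and 2, so it carries two signals that concern group 1 only.

Packet $\{3,5\}$ involves neither of these files. For it, take signals $t_1,t_3,t_5$ with $t_1+t_3+t_5=0$. The files of group 2 write $-t_3$ into one piece of this packet, and the files of group 3 write $-t_5$ into the same piece, so group 1 reads $t_1$. Likewise, groups 2 and 3 read $t_3$ and $t_5$.

In total there are 96 signals of the first kind and 32 triples of the second. They have $2(96+64)=320$ free symbols. Since $F=96$, the rate is $8-320/96=14/3$.

In general, the signals are of three types.

*1) Type I.* Let $\mathcal A$ be a transversal of size $\alpha$ that contains an unrequested file. For each group $m$, introduce $L$ signals with audience $\{m\}$. Write them through $\{m\}$ into the $L$ pieces of packet $\mathcal A$ of cache $m$.

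*2) Type II.* Let $\mathcal A\subseteq\mathcal N_{\rm R}$ be a transversal of size $\alpha$. Let $n$ be a requested file whose block meets $\mathcal A$ in a file $n'$ with $\mathcal M(n')\subseteq\mathcal M(n)$, where $n'=n$ is allowed. Introduce one signal with audience $\mathcal M(n')$. Write it through $\mathcal M(n')$ into piece $n$ of packet $\mathcal A$ of every cache in $\mathcal M(n')$.

*3) Type III.* Let $\mathcal V\subseteq\mathcal N_{\rm R}$ be a transversal of size $\alpha+1$. Introduce signals $t_{n,\mathcal V}$, $n\in\mathcal V$, with audiences $\mathcal M(n)$, subject only to

$$
\sum_{n\in\mathcal V}t_{n,\mathcal V}=0. \tag{4}
$$

For each $n\in\mathcal V$, $m\in\mathcal M(n)$ and $n'\in\mathcal V\setminus\{n\}$, write $-t_{n',\mathcal V}$ through $\mathcal M(n')$ into piece $n$ of packet $\mathcal V\setminus\{n\}$ of cache $m$. By (4), these contributions add up to $t_{n,\mathcal V}$.

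### D. Last Stage

Adding all the writes gives a linear map from the signals to the libraries. Let $\mathcal Y$ be its image. The server broadcasts a linear function of the library whose kernel is $\mathcal Y$. This takes $NF-\dim\mathcal Y$ symbols.

## IV. Analyses

We first verify decodability and compute the rate. We then prove the converse, treat overlapping requests, and compare with the XOR prefetching.

### A. Correctness

Every library in $\mathcal Y$ has two properties.

- Cache $m$ displays every signal whose audience contains $m$, each in a separate piece. Indeed, Type I uses only packets with an unrequested file. In the other packets, Type II uses piece $n$ only if the block of $n$ meets the packet, and Type III only if it does not.
- File $n$ depends only on signals whose audience contains $\mathcal M(n)$, because each signal is written through its own audience.

Suppose two libraries give the same broadcast and the same cache $m$. Their difference lies in $\mathcal Y$ and gives $Z_m=0$. By the first property, all signals whose audience contains $m$ vanish. By the second, the difference vanishes on $\mathcal D_m$. Hence $(X,Z_m)$ determines the files of group $m$.

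All audiences are nonempty, so the first property also shows that the map from signals to libraries is injective.

### B. Delivery Rate

Let $L^{\alpha+1}\Gamma$ be the number of free signals, where each set $\mathcal V$ contributes $\alpha$. Then $\dim\mathcal Y=\alpha!L^{\alpha+1}\Gamma$, and (3) gives

$$
R=N-\frac{L\,\Gamma}{M\binom{K-1}{\alpha-1}}. \tag{5}
$$

For an aligned pattern with $k$ requested blocks, counting the three types in order gives

$$
\Gamma=M\left[\binom K\alpha-\binom k\alpha\right]+\alpha\binom k\alpha+\alpha\binom k{\alpha+1}.
$$

Passing from $k-1$ to $k$ changes this quantity by $(k-M)\binom{k-1}{\alpha-1}\le0$. The largest rate therefore occurs at $k=K$, where $\Gamma$ equals

$$
\Gamma_0=\alpha\binom{K+1}{\alpha+1}=K\binom K\alpha-\binom K{\alpha+1}. \tag{6}
$$

Substituting (6) into (5) gives $R_\alpha$. Memory sharing preserves both linearity and the row-wise form, so we obtain the following result.

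**Theorem 1.** *Let $K=N/L$ be an integer with $2\le K\le M$, and let $q\ge N$. For each $1\le\alpha\le K$, the tensor-product prefetching has cache size $C_\alpha$ and serves every aligned pattern at rate at most $R_\alpha$. Consequently $R_{\rm lin}(C)\le R^\circ(C)$ for $0\le C\le N/M$.*

### C. Optimal Worst Delivery Rate for Aligned Requests

Take any row-wise scheme that serves all aligned patterns at rate at most $R$, and fix a partition $\mathcal B_1,\dots,\mathcal B_K$. We first combine several uses of the scheme so that all caches apply the same function.

Take $K$ independent libraries, indexed by $s$ modulo $K$. In library $s$, group $j+s$, reduced to $\{1,\dots,K\}$, requests $\mathcal B_j$. Groups with index above $K$ request $\mathcal B_1$. In this subsection, $X$ denotes the tuple of the $K$ broadcasts.

For $1\le l,j\le K$, let $y_{lj}$ list, for $m=1,\dots,K$, the $m$-th slices of the files of $\mathcal B_l$ in library $m-j$. Let $W_j$ list, for $m=1,\dots,K$, cache $m$ of library $m-j$. Then

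$$
W_j=\psi(y_{1j},\dots,y_{Kj}), \tag{7}
$$

where $\psi=(\phi_1,\dots,\phi_K)$ does not depend on $j$. The $y_{lj}$ are independent and uniform, of size $\beta=KL/M$. The output of $\psi$ has size $\mu=KC$.

The pair $(X,W_l)$ determines the files of $\mathcal B_l$ in every library. Hence

$$
y_{lj}\text{ is a function of }(X,W_l),\qquad h:=H(W_1,\dots,W_K\mid X)\ge K(N-R). \tag{8}
$$

Since $h\le K\mu$, we get the cut-set bound $R\ge N-KC$. This is the segment of $R^\circ$ over $[0,C_K]$.

*1) The case of linear prefetching.* We use the following inequality of Tian [13, eq. (9)], whose proof is reproduced in Appendix A.

**Lemma 2 ([13]).** *Let $W_1,\dots,W_k$ be finite random variables, and let $T_{lj}$ be a function of $W_l$ for each $l<j$. Suppose that every $W_j$ is a function of $(T_{lj})_{l<j}$ and $(W_l)_{l>j}$. Then, for every integer $r\ge1$,*

$$
\binom{r+1}2H(W_1,\dots,W_k)\le\binom r2\sum_jH(W_j)+\sum_{l<j}H(T_{lj}).
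$$

The lemma does not apply to (7) directly, because $W_j$ depends on its own entry $y_{jj}$. To remove this dependence, we add a virtual cache built from the diagonal entries,

$$
W_{K+1}=\psi(y_{11},\dots,y_{KK}).
$$

Write $\psi(y_1,\dots,y_K)=\sum_l\Psi_ly_l$. Then, for $j\le K$,

$$
W_j=W_{K+1}+\sum_{l\ne j}\Psi_l\,(y_{lj}-y_{ll}). \tag{9}
$$

Put $T_{lj}=y_{lj}-y_{ll}$ for $l<j\le K$, and $T_{l,K+1}=y_{ll}$. Each of these has size $\beta$. By (8) and (9), the hypotheses of Lemma 2 hold with $k=K+1$, conditionally on every value of $X$. Averaging over $X$ gives

$$
\binom{r+1}2h\le\binom r2(K+1)\mu+\binom{K+1}2\beta. \tag{10}
$$

Together with (8), this yields

$$
R\ge N-\frac{K+1}{r+1}\left((r-1)C+\frac N{rM}\right). \tag{11}
$$

For $2\le r\le K$, the line in (11) passes through $(C_r,R_r)$ and $(C_{r-1},R_{r-1})$. These lines and the cut-set bound give all segments of $R^\circ$.

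*2) The case of arbitrary row-wise prefetching.* We prove (10) for $r=K$ and $r=2$ without linearity. For independent uniform inputs, put

$$
\rho_j=H\big(\psi(y_1,\dots,y_K)\mid y_{j+1},\dots,y_K\big).
$$

Thus $\rho_0=0$ and $\rho_j\le\min\{\mu,j\beta\}$. Write $W_{>j}=(W_{j+1},\dots,W_K)$. By (7) and (8),

$$
h=\sum_{j=1}^KH(W_j\mid W_{>j},X)\le\sum_{j=1}^K\rho_j. \tag{12}
$$

In particular $h\le\beta+(K-1)\mu$, which is (10) for $r=K$. This step is the bound of [5].

For $r=2$, let $O_l=(y_{lj})_{j\ge l}$. Given $X$, the variable $O_l$ is a function of $W_l$. Also, given $X$, the variables $O_1,\dots,O_K$ determine $W_K,W_{K-1},\dots,W_1$ in turn, by (7) and (8). Therefore

$$
\sum_lH(O_l\mid W_{>l},X)\ge\sum_lH(O_l\mid X)-\sum_lI(W_l;W_{>l}\mid X)\ge h-(K\mu-h).
$$

For $l<j$, the pair $(W_{>l},X)$ determines $W_j$ and $y_{l+1,j},\dots,y_{Kj}$. The chain rule then gives

$$
\sum_{l<j}H(y_{lj}\mid W_{>l},X)\le H(y_{1j},\dots,y_{j-1,j}\mid y_{jj},\dots,y_{Kj},W_j)=(j-1)\beta-\rho_{j-1}
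$$

for each fixed $j$. Sum over $j$, and add $\beta$ for each diagonal entry $y_{ll}$. We obtain

$$
2h-K\mu\le\binom{K+1}2\beta-\sum_{j=1}^K\rho_{j-1}. \tag{13}
$$

When (12) and (13) are added, all the $\rho_j$ cancel except $\rho_K\le\mu$. The result is $3h\le(K+1)\mu+\binom{K+1}2\beta$, which is (10) for $r=2$. The case $N=M=3$, $L=1$ of this bound is the third inequality of [5, Theorem 4].

Combining these bounds with Theorem 1 gives the exact trade-off.

**Theorem 2.** *Let $K=N/L$ be an integer with $2\le K\le M$. For aligned patterns and arbitrary zero-error delivery,*

$$
R_{\rm lin}(C)=R^\circ(C),\qquad 0\le C\le \frac NM .
$$

*Moreover, $R_{\rm row}(C)=R^\circ(C)$ for $0\le C\le\frac N{M(K-1)}$ and for $\frac N{2M}\le C\le\frac NM$.*

The converse used only one partition. Hence, in the cases covered by Theorem 2, revealing the partition before prefetching would not lower the optimal rate.

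### D. Worst Delivery Rate for Overlapping Requests

Let $M=K$, and take any pattern with $|\mathcal D_m|\le L$. Let $Lx_m$ be the number of requested files in $\mathcal B_m$, and let $Ld_m$ be the number of those that several groups request. Put $\Lambda=K-\sum_mx_m$. There are at most $N$ requests in total, so $\sum_m(x_m+d_m)\le K$, that is, $\sum_md_m\le\Lambda$.

Let $\sigma_k$ be the $k$-th elementary symmetric polynomial of $x_1,\dots,x_K$. Let $\sigma_k^{(m)}$ be the same polynomial with $x_m$ omitted.

Among the Type-II signals, count only those with $n,n'\in\mathcal B_m$ and $\mathcal M(n')=\{m\}$. For these, $\mathcal M(n')\subseteq\mathcal M(n)$ holds automatically, because group $m$ requests every requested file of $\mathcal B_m$. The three types then give

$$
\Gamma\ge K\left[\binom K\alpha-\sigma_\alpha\right]+\sum_mx_m(x_m-d_m)\sigma_{\alpha-1}^{(m)}+\alpha\sigma_{\alpha+1}.
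$$

Use (6) and the identity $(K-\Lambda)\sigma_\alpha=(\alpha+1)\sigma_{\alpha+1}+\sum_mx_m^2\sigma_{\alpha-1}^{(m)}$ to obtain

$$
\Gamma_0-\Gamma\le\sigma_{\alpha+1}+\Lambda\sigma_\alpha+\sum_md_mx_m\sigma_{\alpha-1}^{(m)}-\binom K{\alpha+1}. \tag{14}
$$

Appendix B shows that the right side of (14) is at most $2\binom{K-1}{\alpha-1}$. By (5), the rate is then at most $R_\alpha+2L/M$. Memory sharing and Theorem 2 give the following result.

**Theorem 3.** *Let $N=ML$, $M\ge2$ and $0\le C\le L$. Let $R^*(C)$ be the infimum, over schemes with linear row-wise prefetching, of the worst rate over all patterns with at most $L$ requests per group. Then*

$$
R^\circ(C)\le R^*(C)\le R^\circ(C)+\frac{2L}M,
$$

*and the tensor-product prefetching with memory sharing achieves the upper bound.*

### E. Comparison with the XOR Prefetching

Consider the prefetching of Section II-B and an aligned pattern that requests all files. Reveal the caches of $K$ groups with different requests, one at a time, as in (12). Once $j$ blocks have been decoded, $\binom{jL}\alpha$ of the $\binom N\alpha$ packets of the next cache are already known. Hence every delivery scheme satisfies

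$$
R\ge N-C\sum_{j=0}^{K-1}\left(1-\frac{\binom{jL}\alpha}{\binom N\alpha}\right). \tag{15}
$$

For $\alpha\le K$, replacing each ratio in (15) by $\binom j\alpha/\binom K\alpha$ turns the right side into $R_\alpha$, because $\sum_{j<K}\binom j\alpha=\binom K{\alpha+1}$.

The original ratio is never smaller than its replacement. This is trivial for $j<\alpha$. For $j\ge\alpha$ it follows from

$$\frac{jL-i}{KL-i}\ge\frac{j-i}{K-i},\qquad 0\le i<\alpha.$$

For $L\ge2$ and $\alpha\ge2$, the comparison is strict at $j=K-1$. Indeed, if $\alpha<K$, the factor $i=1$ is strict, and if $\alpha=K$, then $\binom{(K-1)L}{K}>0$.

**Corollary 1.** *Let $L\ge2$ and $2\le\alpha\le K\le M$, and take any aligned pattern that requests all files. With the XOR prefetching of [4], [12], the rate of every delivery scheme exceeds $R_\alpha$ by at least*

$$
C_\alpha\sum_{j=0}^{K-1}\left(\frac{\binom{jL}\alpha}{\binom N\alpha}-\frac{\binom j\alpha}{\binom K\alpha}\right)>0 .
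$$

Memory sharing between different values of $\alpha$ does not close this gap. Each ratio in (15) equals $\binom{N-\alpha}{N-jL}/\binom N{N-jL}$, which is convex and nonincreasing in $\alpha$. The amount subtracted from $N$ in (15) thus has the form $C\,g\big(\frac N{MC}\big)$ with $g$ concave, and it is therefore concave in $C$.

## V. Numerical Results

Table I evaluates the formulas for $N=ML$ distinct requests. The uncoded column is $N-\frac{M+1}2C$, which is optimal under uncoded prefetching [10]. The XOR column is the lower bound (15), so it applies to the delivery of [12] and to every other delivery.

**Table I. Delivery rates for distinct requests.**

| $M$ | $L$ | $\alpha$ | $C$ | Uncoded | XOR (lower bound) | Proposed |
|---|---|---|---|---|---|---|
| 4 | 2 | 2 | 1 | 5.500 | 4.786 | 4.667 |
| 4 | 10 | 2 | 5 | 27.500 | 24.295 | 23.333 |
| 4 | 10 | 3 | 10/3 | 31.667 | 28.462 | 27.500 |
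| 4 | 10 | 4 | 5/2 | 33.750 | 30.888 | 30.000 |
| 40 | 10 | 2 | 5 | 297.500 | 264.104 | 263.333 |

In the last row, Theorem 3 bounds the proposed rate by $263.84$ for all patterns, including overlapping ones. This is still below what the XOR prefetching needs for distinct requests. For the same parameters, the worst rate stated in [12, Corollary 3] is $385.47$.

## VI. Conclusions

We have shown that one tensor-product code acts as the XOR prefetching for all groupings of the library into blocks of $L$ files. For equal or disjoint request sets with $2\le N/L\le M$, it attains the exact trade-off of linear row-wise prefetching, so advance knowledge of the grouping has no value in that class. For these requests it is also optimal among nonlinear row-wise prefetchings on the upper half of the memory range. For $N=ML$, overlapping requests add at most $2L/M$ to its rate.

We have not determined the exact optimum for partially overlapping requests. We also do not know whether nonlinear row-wise prefetching can do better for $\frac N{M(K-1)}<C<\frac N{2M}$.

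## Appendix A: Proof of Lemma 2

The argument is Tian's [13]. Write $W=(W_1,\dots,W_k)$ and $W_{>j}=(W_{j+1},\dots,W_k)$, and put

$$h=H(W),\qquad a=\sum_jH(W_j),\qquad b=\sum_{l<j}H(T_{lj}).$$

With $T_j=(T_{lj})_{l<j}$, the hypothesis and the chain rule give

$$
H(W_j\mid W_{>j})=H(T_j\mid W_{>j})-H(T_j\mid W_j,W_{>j})\le\sum_{l<j}\big[H(T_{lj})-H(T_{lj}\mid W_{>l})\big].
$$

Summing over $j$ yields

$$
h+\sum_{l<j}H(T_{lj}\mid W_{>l})\le b, \tag{16}
$$

which proves the case $r=1$.

For the inductive step, draw $Q=(Q_1,\dots,Q_k)$ with components that are conditionally independent given $W$. Each $Q_l$ is drawn from the conditional law of $W_{>l}$ given $W_l$. Then $(W_l,Q_l)$ has the same law as $(W_l,W_{>l})$.

Let $h',a',b'$ be the quantities $h,a,b$ conditioned on $Q$. We have

$$
a'\le\sum_lH(W_l\mid Q_l)=h,\qquad b'\le\sum_{l<j}H(T_{lj}\mid Q_l)\le b-h,
$$

where the last step is (16). Conditional independence gives $I(W;Q)\le\sum_lI(W_l;Q_l)=a-h$, so $h'\ge2h-a$.

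The hypotheses of the lemma still hold given any value of $Q$. The case $r$ therefore yields

$$
\binom{r+1}2(2h-a)\le\binom r2h+b-h .
$$

Since $2\binom{r+1}2-\binom r2+1=\binom{r+2}2$, this is the case $r+1$. ∎

## Appendix B: Bound on the Right Side of (14)

Put $c=\binom{K-1}{\alpha-1}$, $p=\Lambda/K$ and $w=1-p$. The numbers $x_m\in[0,1]$ have mean $w>0$. Maclaurin's inequality gives $\sigma_k\le\binom Kkw^k$, and also the first step of

$$
x_m\sigma_{\alpha-1}^{(m)}\le c\,x_m\left(\frac{Kw-x_m}{K-1}\right)^{\alpha-1}\le c\,w^{\alpha-1}.
$$

The second step is clear if $x_m\ge w$. If $x_m=\tau w$ with $\tau<1$, it follows from $\tau\big(1+\frac{1-\tau}{K-1}\big)^{\alpha-1}\le\tau e^{1-\tau}\le1$.

Now use $\sum_md_m\le\Lambda$ and $\Lambda\binom K\alpha=(\alpha+1)p\binom K{\alpha+1}+\Lambda c$. The right side of (14) is then at most

$$
c\Lambda(w^\alpha+w^{\alpha-1})-\binom K{\alpha+1}\Big[1-w^{\alpha+1}-(\alpha+1)pw^\alpha\Big].
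$$

By the binomial expansion of $(p+w)^{\alpha+1}$, the bracket is at least $\binom{\alpha+1}2p^2w^{\alpha-1}$. Also $\binom K{\alpha+1}\binom{\alpha+1}2=\frac{cK(K-\alpha)}2$. With $\theta=\frac{\alpha-1}K$, the expression is therefore at most

$$
c\,w^{\alpha-1}\left[2\Lambda-\frac{K-\alpha+2}{2K}\Lambda^2\right]\le c\,w^{\alpha-1}\left[(1-\theta)\Big(2\Lambda-\frac{\Lambda^2}2\Big)+2\theta\Lambda\right]\le2c\,w^{\alpha-1}(1+\theta\Lambda).
$$

Finally, $w^{\alpha-1}\le e^{-\theta\Lambda}\le(1+\theta\Lambda)^{-1}$, so the last quantity is at most $2c$. ∎
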